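\documentclass[a4paper, 11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{algorithm, algorithmic}
\usepackage{natbib}
\usepackage[margin=20mm]{geometry}

\newtheorem{Theo}{Theorem}
\newtheorem{Lemm}[Theo]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mac}{\mathcal}
\allowdisplaybreaks

\begin{document}

\title{Optimal estimation of cluster centers\\ from sparsely observed longitudinal data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many longitudinal studies record only a few noisy and correlated measurements per subject, too few to tell which cluster a subject belongs to.
This paper determines how many are needed to learn the clusters themselves, when the subjects follow a mixture of $K$ Gaussian processes with unknown nonparametric means and covariances.
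The cluster centers are identifiable throughout this model if and only if each subject has at least $\lfloor\log_2K\rfloor+1$ measurements, and the covariances require exactly one more.
From this threshold on, the centers can be estimated at the minimax rate that would hold if the labels were known, and they admit asymptotically exact uniform confidence bands.
The centers may cross or coincide on intervals, the clusters may overlap, and the within-subject correlation is arbitrary.
The proposed method replaces the cluster assignment of $k$-means by a signed polynomial weight.
It needs no initial values, and it recovers the centers without estimating the correlation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A common way to summarize a longitudinal study is to divide its subjects into a few groups and to describe each group by a typical curve.
When every subject is measured many times, one can smooth the individual curves and cluster the results \citep{abraham}.
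We are concerned with the \textit{sparse} case, in which the number $N$ of measurements per subject may stay fixed while the number $n$ of subjects grows.
Neither an individual curve nor its label can then be recovered, and the question is whether the clusters can.

Several methods are designed for this case.
\citet{james} model each cluster by a Gaussian process, expand the curves in a finite basis, and fit the mixture by the EM algorithm.
\citet{peng} cluster estimated distances between subjects.
\citet{yamamoto} simplify the model of James and Sugar to a fast functional $k$-means method (FKM), and prove that it is consistent for the optimal $k$-means centers of a bounded process.
Their theorems require $n^{-1}\sum_iN_i^{-1/2}\to0$, where $N_i$ is the number of measurements of subject $i$, and so they exclude bounded $N_i$.
They also name the dependence on initial values, the asymptotic distribution, and uniform confidence bands as open issues.
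That the assignment of incompletely observed subjects can bias the centers is known from a related method for missing data \citep{terada}.

The theory of mixture models covers parts of the problem.
For one measurement per subject, \citet{huang13} obtain pointwise asymptotic normality under a transversality condition on the curves.
\citet{aragam} allow non-Gaussian errors and obtain uniform consistency, assuming distinct proportions and a time at which all components are separated.
\citet{huang14} prove an identifiability result for smooth mixtures of Gaussian processes and fit them by kernel smoothing.
A recent identifiability result for latent class mixed models requires a subject with at least as many measurements as there are basis functions \citep{letzelter}.
For arbitrary component laws and conditionally i.i.d.\ measurements, the number needed is $2K-1$ \citep{vandermeulen}, but longitudinal measurements are correlated within clusters.
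To our knowledge, neither the number of measurements nor the optimal rate has been determined for the nonparametric version of the model of James and Sugar.

This paper settles both questions, with three contributions.
Put $q=\lfloor\log_2K\rfloor$.
First, we show that the centers are identifiable if and only if $N\ge q+1$, and the whole model if and only if $N\ge q+2$.
With known labels these numbers would be $1$ and $2$, so the label costs exactly $q$ measurements.
Second, for centers of smoothness $s$ and every $N\ge q+1$, we attain the squared error $n^{-1}+(nN)^{-2s/(2s+1)}$, which is optimal even with known labels.
No smoothness of the correlation is needed, and the result holds at $N=q+1$, where the correlation is not identifiable.
Third, for fixed $N$ we prove asymptotic normality and construct uniform confidence bands for all centers.
With one further measurement, we also estimate the covariances and asymptotically attain the Bayes clustering error.
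All the estimation results rest on one construction: a signed weight, computed from $q$ measurements of a subject, that can stand in for its cluster indicator in the first and second moments of its other measurements.

Section \ref{sec:method} presents the model and the method, and Section \ref{sec:theory} states the results.
Section \ref{sec:example} works out a case with two clusters, and Section \ref{sec:conclusion} discusses the limitations.

\section{Proposed method}
\label{sec:method}

Let $K\ge2$. Subjects $i=1,\dots,n$ are i.i.d., and subject $i$ has an unobserved label $Z_i$ with $\P(Z_i=k)=\pi_k$.
We observe
\begin{align}
T_{ij},\qquad Y_{ij}=X_i(T_{ij})+\sigma_{Z_i}(T_{ij})\,\varepsilon_{ij},\qquad j=1,\dots,N.
\label{eq:model}
\end{align}
Given $Z_i=k$, the curve $X_i$ is a Gaussian process on $[0,1]$ with mean $\mu_k$ and measurable covariance $\Gamma_k$.
The $T_{ij}$ are uniform on $[0,1]$ and the $\varepsilon_{ij}$ are standard normal, all independent of each other and of $(Z_i,X_i)$.
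The law of the data is thus specified by a normal distribution given the label and the times.
We call $\mu_k$ the $k$th \textit{cluster center}, and write $v_k(t)=\Gamma_k(t,t)+\sigma_k^2(t)$.
If the numbers of measurements vary and are independent of the data, our results apply to the subjects who have at least $N$.

Let $\|\cdot\|$ be the $L_2$ norm.
Let $\mac H^s(B)$ be the set of functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $B$, those of the highest order being H\"older with exponent $s-\lceil s\rceil+1$ and constant $B$.
Fix $s,B,\Delta>0$, $0<\alpha\le\min(s,1)$ and $0<\pi_0\le1/K$.
The class $\mac M$ consists of the models with
\begin{align}
\pi_k\ge\pi_0,\qquad \|\mu_k-\mu_l\|_\infty\ge\Delta\ \ (k\ne l),\qquad \mu_k\in\mac H^s(B),\qquad v_k\in\mac H^\alpha(B).
\label{eq:class}
\end{align}
Two centers need to differ only somewhere, at a place that may depend on the pair.
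Both $\Delta$ and $\alpha$ may be arbitrarily small, and $\Gamma_k$ is unrestricted off the diagonal.
Unless stated otherwise, the constants $C,c>0$ and those in $O(\cdot)$ depend only on $(K,s,\alpha,B,\Delta,\pi_0)$.

Like FKM, the method pools the measurements of a cluster and expands its center in a basis.
The difference lies in the weight given to each subject.
By Stein's identity, for a polynomial $\omega$ and two measurements at given times $t_1,t_2$,
\begin{align}
\E[\omega(Y_1)Y_2\mid Z=k]=\mu_k(t_2)\,\E[\omega(Y_1)\mid Z=k]+\Gamma_k(t_1,t_2)\,\E[\omega'(Y_1)\mid Z=k].
\label{eq:stein}
\end{align}
If $\omega'$ has mean zero in every cluster, the unknown covariance drops out.
This condition involves only the distribution at the single time $t_1$.
By making higher derivatives have mean zero too, we can multiply such weights across times, and we can tolerate very rough estimates of the single-time distributions.

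Let $n\ge3$, and take three disjoint groups $\mac D_1,\mac D_2,\mac D_3$ of $n_0=\lfloor n/3\rfloor$ subjects.
The constants $R_0$, $\gamma$, $R(D)$ and $C_D$ below are those of Lemmas \ref{lem:moment} and \ref{lem:interp}. Set
\[
\rho=\frac{\Delta}{8K},\qquad J=\lceil(B/\rho)^{1/\alpha}\rceil,\qquad H=\lceil n^{1/(3K+1)}\rceil,\qquad L=\left\lceil\frac{2(3K+1)}{\alpha\gamma}\right\rceil.
\]

We begin with the distributions at single times.
For $\theta=(u,v)$, let $\E_\theta$ denote expectation under the normal law with mean $u$ and variance $v\ge0$.
Let $\Theta$ be the set of $\vartheta=(p_l,\theta_l)_{l\le K}$ with $p_l\ge\pi_0$, $\sum_lp_l=1$ and $\theta_l\in[-B,B]\times[0,B]$, and put $M_r(\vartheta)=\sum_lp_l\E_{\theta_l}y^r$.
Divide $[0,1]$ into $H$ equal bins. For each bin, minimize
\begin{align}
\max_{1\le r\le R_0}|M_r(\vartheta)-\hat M_r|,\qquad \hat M_r=\frac H{n_0}\sum_{i\in\mac D_1}\ind\{T_{i1}\in\text{bin}\}Y_{i1}^r,
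\label{eq:pilot}
\end{align}
over a fixed $1/H$-net of $\Theta$ with $O(H^{3K})$ points.
For $t$ in the bin, denote the fitted components by $\hat\theta_l(t)=(\hat u_l(t),\hat v_l(t))$.
Their numbering is not matched across bins.

Next, divide $[0,1]$ into $J$ equal intervals $I_a$ with midpoints $t_a$.
The connected components of $\bigcup_l(\hat u_l(t_a)-3\rho,\hat u_l(t_a)+3\rho)$ are called \textit{cells} and are listed as $U_{a1},\dots,U_{aK}$, with empty sets added if necessary.
Define increasing degrees by
\[
d_0=2,\qquad D_j=d_{j-1}+L,\qquad d_j=d_{j-1}+R(D_j),\qquad j=1,\dots,q+1.
\]
For $t\in I_a$, let $\omega_{jah}(t,\cdot)$ be the polynomial $\omega$ of degree at most $R(D_j)$, with the smallest Euclidean norm of coefficients, that solves the linear equations
\begin{align}
\E_{\hat\theta_l(t)}\omega=\ind\{\hat u_l(t)\in U_{ah}\},\qquad \E_{\hat\theta_l(t)}\omega^{(r)}=0\quad(1\le r\le D_j),\qquad l=1,\dots,K.
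\label{eq:omega}
\end{align}
If there is no solution with norm at most $C_{D_j}$, take zero.

A \textit{word} is an element $b$ of $\{1,\dots,K\}^J$. It will record the cell occupied by a center on each $I_a$.
A \textit{pattern} of length $p\le q+1$ is a list $\tau=(a_j,h_j)_{j\le p}$ of positions and letters. We put
\[
\chi_\tau(b)=\prod_{j=1}^p\ind\{b(a_j)=h_j\},\qquad
\xi_{i\tau}=\prod_{j=1}^pJ\,\ind\{T_{ij}\in I_{a_j}\}\,\omega_{ja_jh_j}(T_{ij},Y_{ij}).
\]
Let $\mac N$ be the set of probability measures on words that have exactly $K$ atoms, each of mass at least $\pi_0$.

Finally, let $\bm\phi$ be an orthonormal basis of the piecewise polynomials of degree at most $\lceil s\rceil-1$ on $m$ equal intervals. Put
\[
\Pi(t,t')=\bm\phi(t)^\top\bm\phi(t'),\qquad V_i(t)=\frac1{N-q}\sum_{j=q+1}^NY_{ij}\Pi(T_{ij},t).
\]
Algorithm \ref{alg} defines the estimator for $N\ge q+1$. Ties are broken by a fixed rule.

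\begin{algorithm}[!tb]
\caption{Estimation of cluster centers with signed weights}
\label{alg}
\begin{algorithmic}[1]
\STATE From $\mac D_1$, compute the fits \eqref{eq:pilot}, the cells, and the polynomials \eqref{eq:omega}.
\STATE Let $\hat b_1,\dots,\hat b_K$ be the atoms of a measure $\nu\in\mac N$ that minimizes
\[
\max_{\tau\text{ of length }q+1}\Big|\int\chi_\tau\,d\nu-\frac1{n_0}\sum_{i\in\mac D_2}\xi_{i\tau}\Big|.
\]
\STATE With $\tau$ ranging over the patterns of length $q$, take the solution of smallest norm of $\sum_\tau\lambda_{k\tau}\chi_\tau(\hat b_l)=\ind\{k=l\}$, and set $W_{ik}=\sum_\tau\lambda_{k\tau}\xi_{i\tau}$.
\STATE Let $\hat\pi_k$ be the average of $W_{ik}$ over $\mac D_3$, clipped to $[\pi_0/2,1]$, and return
\[
\hat\mu_k(t)=\frac1{n_0\hat\pi_k}\sum_{i\in\mac D_3}W_{ik}V_i(t).
\]
\end{algorithmic}
\end{algorithm}

Step 2 consists of linear programs whose number and size do not depend on $n$.
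For $m\le nN$, the algorithm therefore takes $O(nN)$ arithmetic operations, and it has no starting value.

Several ingredients have precedents.
Signed weights that correct for misclassification are used in latent class analysis under conditional independence \citep{bolck}.
\citet{lindsay} reduce a multivariate normal mixture to a univariate fit followed by linear moment equations.
Insensitivity of high order to a preliminary estimate is studied by \citet{mackey}.
Differential operators that remove components from the generating function of a normal mixture are used by \citet{liu}.
The new ingredients are the polynomials \eqref{eq:omega}, which stay bounded as components merge, and their products with increasing degrees, which behave like products of indicators under any correlation.

\section{Theoretical results}
\label{sec:theory}

We first determine the number of measurements, and then turn to estimation and inference.
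The theorems are proved in the Appendix.
Recall that $q=\lfloor\log_2K\rfloor$.

\begin{Theo}
\label{thm:ident}
Consider all models \eqref{eq:model} with $K$ distinct continuous centers and positive proportions.
\begin{itemize}
\item[(i)] The pairs $(\pi_k,\mu_k)$ are identifiable up to permutation if and only if $N\ge q+1$.
\item[(ii)] Among models with continuous $\Gamma_k$ and $\sigma_k^2$, the tuples $(\pi_k,\mu_k,\Gamma_k,\sigma_k^2)$ are identifiable up to permutation if and only if $N\ge q+2$.
\end{itemize}
\end{Theo}

Thus $N$ measurements identify up to $2^N-1$ centers: two measurements identify three, and three identify seven.
The next theorem shows that the same number suffices to replace the labels.
Write $\E_*$ for expectation given the data in $\mac D_1\cup\mac D_2$, and drop the index of a subject in $\mac D_3$.

\begin{Theo}
\label{thm:weights}
Let $N\ge q+1$. For every model in $\mac M$ there is an event $\mac E$, determined by $\mac D_1\cup\mac D_2$, with $\P(\mac E^c)\le C/n$ and the following property.
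On $\mac E$, the weights can be numbered so that
\begin{align}
\big|\E_*\big[(W_k-\ind\{Z=k\})F\mid T_{q+1},\dots,T_N\big]\big|\le C/n
\label{eq:weights}
\end{align}
for all $k$ and all $F\in\{1,Y_j,Y_jY_{j'}:j,j'>q\}$.
Moreover, on and off $\mac E$, the moments $\E_*[|W_k|^r\mid T_1,\dots,T_N]$ are bounded by constants that depend only on $r$ and the class.
\end{Theo}

From now on, we use this numbering on $\mac E$ and any numbering off it.
Let $d_H$ be the Hausdorff distance between finite subsets of $L_2$, and write $\bm\mu=\{\mu_1,\dots,\mu_K\}$.
The following is the main result.

\begin{Theo}
\label{thm:minimax}
Let $r_{n,N}=n^{-1}+(nN)^{-2s/(2s+1)}$.
\begin{itemize}
\item[(i)] If $N\ge q+1$ and $m=\lceil(nN)^{1/(2s+1)}\rceil$, then for every model in $\mac M$ and every $k$,
\[
\E\|\hat\mu_k-\mu_k\|^2\le Cr_{n,N},\qquad \E(\hat\pi_k-\pi_k)^2\le C/n.
\]
\item[(ii)] There is $\Delta_0=\Delta_0(K,s,B)>0$ such that, for $\Delta\le\Delta_0$ and all $n\ge3$,
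\[
\inf_{\tilde{\bm\mu}}\sup_{\mac M}\E\,d_H^2(\tilde{\bm\mu},\bm\mu)\asymp
\begin{cases}
1,&N\le\lfloor\log_2K\rfloor,\\
r_{n,N},&N\ge\lfloor\log_2K\rfloor+1,
\end{cases}
\]
where the infimum is over all estimators.
The lower bound $c\,r_{n,N}$ also holds for estimators that are given the labels.
\end{itemize}
\end{Theo}

The rate $r_{n,N}$ is the one found by \citet{cai} for the mean of a single population.
There is no range of $N$ in which the centers are identifiable over $\mac M$ but can only be estimated at a slower rate.
The exponent $\alpha$ affects only the constant, although the preliminary fits may converge at an arbitrarily slow polynomial rate.

For inference, draw independent standard normal multipliers $e_i$ and put
\[
\hat G_k(t)=\frac1{n_0\hat\pi_k}\sum_{i\in\mac D_3}e_iW_{ik}\{V_i(t)-\hat\mu_k(t)\}.
\]
Given the data, let $\widehat{\mathrm{se}}_k(t)$ be the standard deviation of $\hat G_k(t)$, and let $\hat c_\delta$ be the $(1-\delta)$-quantile of $\max_k\|\hat G_k\|_\infty$.

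\begin{Theo}
\label{thm:bands}
Fix $N\ge q+1$, $\sigma_0>0$, $\delta\in(0,1)$ and $1/(2s+1)<\beta<1$, and let $m=\lceil n^\beta\rceil$.
As $n\to\infty$, uniformly over the models in $\mac M$ with $\min_k\inf_t\sigma_k^2(t)\ge\sigma_0^2$,
\[
\P\big(|\hat\mu_k(t)-\mu_k(t)|\le\hat c_\delta\ \text{ for all }k\text{ and all }t\in[0,1]\big)\to1-\delta,
\]
and $\hat c_\delta=O_P(\sqrt{m\log n/n})$.
For every $k$ and $t$, the ratio $\{\hat\mu_k(t)-\mu_k(t)\}/\widehat{\mathrm{se}}_k(t)$ is asymptotically standard normal.
\end{Theo}

This gives, for the present model and estimator, the limit distribution and the bootstrap bands that \citet{yamamoto} ask for.
The bands remain valid at the times where centers meet, although the mixture at such a time can have singular Fisher information.

Lastly, let $N\ge q+2$. Let $\check\mu_k$ be the estimator of Theorem \ref{thm:minimax}(i), clipped to $[-B,B]$.
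Let $V_i^{(2)}(t,t')$ be the average of $Y_{ij}Y_{ij'}\Pi(T_{ij},t)\Pi(T_{ij'},t')$ over ordered pairs of distinct $j,j'>q$, now with $m=\lceil(nN^2)^{1/(2s+2)}\rceil$. Define
\[
\hat\Gamma_k=\frac1{n_0\hat\pi_k}\sum_{i\in\mac D_3}W_{ik}V_i^{(2)}-\check\mu_k\otimes\check\mu_k.
\]

\begin{Theo}
\label{thm:cov}
Let $N\ge q+2$. The following bounds hold uniformly over the models in $\mac M$ with $\Gamma_k,v_k\in\mac H^s(B)$.
In (ii) and (iii), the constants may also depend on $N$, $\sigma_0$ and $M$.
\begin{itemize}
\item[(i)] $\E\|\hat\Gamma_k-\Gamma_k\|^2\le C\{n^{-1}+(nN^2)^{-s/(s+1)}\}$.
\item[(ii)] If $\sigma_k^2\ge\sigma_0^2>0$ for all $k$, a plug-in rule misclassifies a new subject with probability at most $Cn^{-s/(2s+2)}$ above that of the Bayes rule.
\item[(iii)] Let $\Psi(\bm f)=\E\min_{l\le K}\|X-f_l\|^2$ be the $k$-means loss on the set $\max_l\|f_l\|\le M$. A plug-in minimizer $\hat{\bm f}$ satisfies $\E\Psi(\hat{\bm f})-\inf\Psi\le Cn^{-s/(4s+4)}$.
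\end{itemize}
\end{Theo}

The rate in (i) equals the single-population rate of \citet{yan}.
We do not claim that the rates in (ii) and (iii) are optimal.
The minimizers of $\Psi$ are the target of \citet{yamamoto}, and they generally differ from the $\mu_k$ when the clusters overlap.
Part (iii) shows that, in model \eqref{eq:model}, this loss can also be minimized consistently with bounded $N$.

The threshold in Theorem \ref{thm:ident} concerns the whole model, and special configurations need fewer measurements.
Suppose that at some unknown time all the centers differ pairwise by at least $\Delta$, similarly to the point of separation of \citet{aragam}.
Then Theorems \ref{thm:weights}, \ref{thm:minimax}(i), \ref{thm:bands} and \ref{thm:cov} hold with $q=1$ for every $K$, after a small change to $\mac N$ described at the end of Appendix \ref{app:weights}.

\section{Example}
\label{sec:example}

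Two clusters suffice to show why the weights are needed.
Take the constant centers $\pm a$ with $a>0$, equal proportions, $\Gamma_k=0$ and $\sigma_k^2=v>0$.
At the constant curves $\pm x$ with $x\ge0$, the expected FKM loss is
\[
\E\min_\pm\frac1N\sum_{j=1}^N(Y_j\mp x)^2=a^2+v-2x\,\E|\bar Y|+x^2,
\]
where $\bar Y$ is the average of the subject's measurements.
This is minimized at $x=\E|\bar Y|>a$.
Hence, for any fixed $N$, the true centers are not a stationary point of that loss.

Now allow arbitrary centers and covariances, and suppose only that at time $t_1$ the two clusters have means $a$ and $-a$ and a common variance $v$.
The cubic
\[
\omega(y)=\frac12+\frac{3y}{4a}-\frac{y^3-3vy}{4a^3}
\]
has $\E_{(u,v)}\omega=\frac12+\frac{3u}{4a}-\frac{u^3}{4a^3}$.
This equals $1$ at $u=a$ and $0$ at $u=-a$, and its derivative vanishes at both points.
By \eqref{eq:stein}, $\E[\omega(Y_1)Y_2]=\pi_1\mu_1(t_2)$ for every $t_2$.
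The linear weight $1/2+y/(2a)$ is also unbiased for the label, but it leaves the error $\sum_k\pi_k\Gamma_k(t_1,t_2)/(2a)$.
Negative values are unavoidable, since a nonnegative function with mean zero under the second cluster vanishes almost everywhere.
Within either cluster, the variance of the cubic is $\frac98(v/a^2)^2+\frac38(v/a^2)^3$, so overlap between the clusters increases the constant in the risk.

\section{Conclusion}
\label{sec:conclusion}

In a mixture of Gaussian processes, $\lfloor\log_2K\rfloor$ measurements can take the place of a subject's label, and in general no smaller number can.
Once they are spent, the centers and covariances can be estimated at the rates for a single population, and the centers admit uniform confidence bands.

The results are theoretical, and we have not run numerical experiments.
The algorithm uses the constants of the class, and some of its tuning constants are shown to exist without being computed.
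Our bounds on the degrees and variances of the weights grow very quickly with $K$ and $1/\Delta$.
Weights of smallest variance, and a data-driven choice of the degrees, would be needed in practice.

Normality within clusters is essential to the construction, whereas the theory of \citet{yamamoto} needs no such assumption.
We have also assumed uniform measurement times and a fixed separation $\Delta$.
The optimal dependence of the risk on $K$ and $\Delta$ remains open.

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Appendix}

The three lemmas stated below are proved in the \textit{Supplementary Information}.
We use the standard fact that the exponentials of distinct real polynomials without constant term are linearly independent, as one sees by restricting to a generic line and comparing growth.
Applied to moment generating functions, it shows that a finite mixture of possibly singular normal laws determines its mixing measure.

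\subsection{Proof of Theorem \ref{thm:ident}}

The first lemma is the classical halving argument; see, for example, \citet{wigderson}.

\begin{Lemm}
\label{lem:halving}
Let $p\ge1$, and let $\nu$ be a nonzero signed measure supported on fewer than $2^{p+1}$ functions with a common domain.
Then there are points $a_1,\dots,a_p$ and values $h_1,\dots,h_p$ such that $\nu\{b:b(a_j)=h_j\text{ for all }j\}\ne0$.
\end{Lemm}

\textit{Sufficiency.}
Suppose that two models, the second marked by primes, give the same law of the data.
For almost every vector of times, they give the same mixing measure on mean vectors and covariance matrices.
If $N\ge q+1$, the measures $\sum_k\pi_k\delta_{\mu_k}$ and $\sum_k\pi_k'\delta_{\mu_k'}$ thus have the same image under evaluation at $(t_1,\dots,t_{q+1})$ for almost all times, and by continuity for all times.
Their difference has at most $2K<2^{q+2}$ atoms, so it is zero by Lemma \ref{lem:halving}.

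For (ii), number the clusters so that $(\pi_k,\mu_k)=(\pi_k',\mu_k')$.
Since $N\ge q+2$, the same reasoning shows that the law of $(\mu_Z(t_1),\dots,\mu_Z(t_q),\Gamma_Z(t,t'))$ is the same in both models for all times.
Hence, for fixed $t,t'$ and $x\in\R$, the signed measure
\[
\sum_k\pi_k\big(\ind\{\Gamma_k(t,t')=x\}-\ind\{\Gamma_k'(t,t')=x\}\big)\delta_{\mu_k}
\]
vanishes on every set defined by $q$ evaluations.
It has at most $K<2^{q+1}$ atoms, so it is zero.
Therefore $\Gamma_k=\Gamma_k'$, and in the same way $v_k=v_k'$.

\textit{Necessity.}
Take nonzero smooth functions $\psi_1,\dots,\psi_{q+2}$ with disjoint supports, so small that all their signed sums lie in $\mac H^s(B/2)$.
We construct pairs of models, marked $+$ and $-$, with $\pi_k=1/K$ and $\sigma_k^2=B/2$.
The two models share $K-2^q$ clusters with distinct constant centers in $(B/2,B]$ and zero covariance.

For (i), the other $2^q$ clusters have zero covariance and centers $\sum_{j\le q+1}\epsilon_j\psi_j$, where $\epsilon_j\in\{-1,1\}$ and $\prod_j\epsilon_j=\pm1$ according to the model.
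Any $N\le q$ times miss the support of some $\psi_j$ with $j\le q+1$.
Changing the sign of $\epsilon_j$ then matches the clusters of the two models without changing their laws at these times.
So the data have the same law, while the sets of centers differ.

For (ii), the other $2^q$ clusters have centers $\sum_{j\le q}\epsilon_j\psi_j$, for all choices of signs, and covariances $g_\epsilon\otimes g_\epsilon$ with
$g_\epsilon=\psi_{q+1}\pm(\prod_{j\le q}\epsilon_j)\psi_{q+2}$.
Any $N\le q+1$ times miss the support of some $\psi_j$.
If $j\le q$, we again change the sign of $\epsilon_j$.
If $j>q$, the covariance matrices at these times already agree. \qed

\subsection{Proof of Theorem \ref{thm:weights}}
\label{app:weights}

We need two more lemmas. The first follows the argument of \citet{belkin}.

\begin{Lemm}
\label{lem:moment}
There are $R_0$, $\gamma\in(0,1]$ and $C$ such that, for all $\vartheta,\vartheta'\in\Theta$, the Hausdorff distance between $\{\theta_l\}$ and $\{\theta_l'\}$ in $\R^2$ is at most $C\max_{r\le R_0}|M_r(\vartheta)-M_r(\vartheta')|^\gamma$.
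\end{Lemm}

In the second, components on the same side of the partition may be arbitrarily close or equal.

\begin{Lemm}
\label{lem:interp}
For each $D\ge1$ there are $R(D)$ and $C_D$, depending only on $(D,K,B,\rho)$, with the following property.
Let $\theta_l=(u_l,v_l)\in[-B,B]\times[0,B]$ for $l\le K$, and let $\mac S\subset\{1,\dots,K\}$ satisfy $|u_l-u_{l'}|\ge\rho$ whenever $l\in\mac S$ and $l'\notin\mac S$.
Then some polynomial $\omega$, of degree at most $R(D)$ and coefficient norm at most $C_D$, satisfies
\[
\E_{\theta_l}\omega=\ind\{l\in\mac S\},\qquad \E_{\theta_l}\omega^{(r)}=0\quad(1\le r\le D),\qquad l=1,\dots,K.
\]
\end{Lemm}

Since $K<2^{q+1}$, Lemma \ref{lem:halving} shows that the $K$ vectors $(\chi_\tau(\hat b_l))_\tau$ in Step 3 are linearly independent.
So the $\lambda_{k\tau}$ exist. They are bounded, because there are only finitely many sets of words.
Given the times, $W_k$ is therefore a polynomial in $Y_1,\dots,Y_q$ with bounded degree and coefficients.
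This proves the moment bounds.
For the rest, we may assume that $n$ exceeds a constant, since otherwise we can take $\mac E=\emptyset$.

\textit{The preliminary fits.}
By the Marcinkiewicz--Zygmund inequality, $\E|\hat M_r-\E\hat M_r|^6\le CH^6n^{-3}$.
Let $\mac E_1$ be the event that $|\hat M_r-\E\hat M_r|\le1/H$ for all bins and all $r\le R_0$.
As $H\le2n^{1/7}$, we have $\P(\mac E_1^c)\le CH^{13}n^{-3}\le C/n$.

Put $\vartheta(t)=(\pi_k,(\mu_k(t),v_k(t)))_k\in\Theta$.
The function $M_r$ is Lipschitz on $\Theta$, and $\E\hat M_r$ is the average of $M_r(\vartheta(\cdot))$ over the bin.
On $\mac E_1$, the criterion \eqref{eq:pilot} is therefore $O(H^{-\alpha})$ at $\vartheta(t)$ for every $t$ in the bin.
The same bound holds at the nearest point of the net, and hence at the minimizer.
By Lemma \ref{lem:moment}, for every $t$ the sets $\{\hat\theta_l(t)\}_l$ and $\{(\mu_k(t),v_k(t))\}_k$ are within Hausdorff distance
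\[
\eta=CH^{-\alpha\gamma},\qquad\text{and}\qquad\eta^{L/2}=O(1/n).
\]
We may assume $\eta\le\min(\rho/2,1)$. We now condition on $\mac D_1$ and work on $\mac E_1$.

\textit{The words.}
On $I_a$, the center $\mu_k$ stays within $\rho$ of $\mu_k(t_a)$, and hence within $3\rho/2$ of one of the $\hat u_l(t_a)$.
So $\mu_k(I_a)$ lies in a single cell, whose index we denote by $b_k(a)$.
Cells have length at most $6K\rho<\Delta$, so by \eqref{eq:class} the words $b_1,\dots,b_K$ are distinct.

For $t\in I_a$, every $\hat u_l(t)$ is within $\eta+\rho+\eta\le2\rho$ of some $\hat u_{l'}(t_a)$.
The open interval of radius $\rho$ around $\hat u_l(t)$ therefore lies in a single cell.
This has two consequences.
Fitted means in different cells differ by at least $\rho$, so \eqref{eq:omega} holds by Lemma \ref{lem:interp}.
Also, a fitted mean within $\eta$ of $\mu_k(t)$ lies in the cell with index $b_k(a)$.

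\textit{A single polynomial.}
Fix $t\in I_a$ and $k$. Let $\theta=(u,v)=(\mu_k(t),v_k(t))$ and
\[
f=\omega_{jah}(t,\cdot)-\ind\{b_k(a)=h\}.
\]
Choose a fitted component $\hat\theta=(\hat u,\hat v)$ within $\eta$ of $\theta$.
By the preceding paragraph, $\E_{\hat\theta}f^{(r)}=0$ for $0\le r\le d_{j-1}+L$.
For any polynomial $g$, the expectation $\E_{(u,v)}g$ is a polynomial in $(u,v)$, with partial derivatives $\E_{(u,v)}g'$ and $\frac12\E_{(u,v)}g''$.
Taylor's formula thus gives the finite sum
\[
\E_\theta f^{(r)}=\sum_{i,i'\ge0}\frac{(u-\hat u)^i(v-\hat v)^{i'}}{i!\,i'!\,2^{i'}}\,\E_{\hat\theta}f^{(r+i+2i')}.
\]
If $r\le d_{j-1}$, the terms with $i+2i'\le L$ vanish, and the others have $i+i'>L/2$.
Since $f$ has bounded degree and coefficients,
\begin{align}
|\E_\theta f^{(r)}|\le C\eta^{L/2}=O(1/n),\qquad 0\le r\le d_{j-1}.
\label{eq:single}
\end{align}

\textit{Products.}
Let $\bm Y$ be a normal vector, let $\bm w=\mathrm{Cov}(\bm Y,Y_j)$, and let $f$ and $P$ be polynomials. Then
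\begin{align}
\E[f(Y_j)P(\bm Y)]=\sum_{r=0}^{\deg P}\frac1{r!}\,\E f^{(r)}(Y_j)\;\E[(\bm w^\top\nabla)^rP(\bm Y)].
\label{eq:product}
\end{align}
This follows by comparing the Taylor coefficients in $(z,\bm x)$ of the identity
$\E e^{zY_j+\bm x^\top\bm Y}=e^{z\bm w^\top\bm x}\,\E e^{zY_j}\,\E e^{\bm x^\top\bm Y}$.

Consider a subject outside $\mac D_1$, a pattern $\tau$ of length $p\in\{q,q+1\}$, and a product $F$ of at most two factors from $Y_{p+1},\dots,Y_N$.
Condition on $Z=k$ and on all times, with $T_j\in I_{a_j}$ for $j\le p$.
Write $\omega_j=\omega_{ja_jh_j}(T_j,Y_j)$.
The polynomial $P=F\omega_1\cdots\omega_{j-1}$ has degree at most $d_{j-1}$ and bounded coefficients.
It involves at most $q+2$ variables, whose means and covariances are bounded by $B$.
Hence \eqref{eq:single} and \eqref{eq:product} give, under this conditioning,
\[
\E[F\omega_1\cdots\omega_j]=\ind\{b_k(a_j)=h_j\}\,\E[F\omega_1\cdots\omega_{j-1}]+O(1/n).
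\]
Apply this for $j=p,\dots,1$, and then integrate over $T_1,\dots,T_p$.
The conditional law of $F$ does not depend on these times, and each $J\ind\{T_j\in I_{a_j}\}$ has mean one. Therefore
\begin{align}
\E[\xi_\tau F\mid Z=k,T_{p+1},\dots,T_N]=\chi_\tau(b_k)\,\E[F\mid Z=k,T_{p+1},\dots,T_N]+O(1/n).
\label{eq:pattern}
\end{align}

\textit{Recovery of the words.}
Let $\nu_0=\sum_k\pi_k\delta_{b_k}\in\mac N$.
Since $2K<2^{q+2}$, Lemma \ref{lem:halving} shows that two members of $\mac N$ with different supports differ on some pattern of length $q+1$.
Such pairs form a compact set, so the largest difference over the patterns is at least some $c_0>0$.
By \eqref{eq:pattern} with $p=q+1$ and $F=1$, and by Chebyshev's inequality, the criterion of Step 2 is below $c_0/2$ at $\nu_0$ with probability at least $1-C/n$.
Let $\mac E$ be the intersection of this event with $\mac E_1$.
On $\mac E$, the minimizer has the same support as $\nu_0$, and we number it so that $\hat b_k=b_k$.
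Summing \eqref{eq:pattern} over the patterns of length $q$ with the coefficients of Step 3, and then averaging over $Z$, gives \eqref{eq:weights}. \qed

\medskip
The value of $q$ was used only in the two applications of Lemma \ref{lem:halving}.
Suppose that all centers differ by at least $\Delta$ at one time.
Then the words have $K$ different letters at some position $a$, and we restrict $\mac N$ to the measures that have such a position.
For these measures, the patterns of length one at $a$ isolate the words.
The patterns of length two at the positions $(a,a')$ determine the measure among all those with $K$ atoms.
So the proof applies with $q=1$.

\subsection{Proof of Theorem \ref{thm:minimax}}

We also write $\Pi$ for the projection with kernel $\Pi(t,t')$.
The kernel vanishes unless $t$ and $t'$ lie in the same interval, and the Legendre basis shows that
\begin{align}
|\Pi(t,t')|\le Cm,\qquad \int\Pi(t',t)^2dt'=\Pi(t,t)\ge m.
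\label{eq:kernel}
\end{align}
Hence $\|\Pi f\|_\infty\le C\|f\|_\infty$, and Taylor's formula gives $\|\Pi\mu_k-\mu_k\|_\infty\le Cm^{-s}$.

\textit{Upper bound.}
On $\mac E$, \eqref{eq:weights} yields
\begin{align}
|\E_*W_k-\pi_k|\le C/n,\qquad \|\E_*[W_kV]-\pi_k\mu_k\|_\infty\le C(m^{-s}+n^{-1}).
\label{eq:bias}
\end{align}
Off $\mac E$, both left-hand sides are at most $C$.
In either case, $\E_*[W_k^2|Y_jY_{j'}|\mid T_1,\dots,T_N]\le C$. Since $N-q\ge N/(q+1)$,
\[
\E_*[W_k^2V(t)^2]\le\frac C{(N-q)^2}\sum_{j,j'>q}\E|\Pi(T_j,t)\Pi(T_{j'},t)|\le C\Big(1+\frac mN\Big).
\]
Let $\bar A_k=n_0^{-1}\sum_{i\in\mac D_3}W_{ik}V_i$. Using $\P(\mac E^c)\le C/n$, we obtain
\[
\E(\hat\pi_k-\pi_k)^2\le\frac Cn,\qquad \E\|\bar A_k-\pi_k\mu_k\|^2\le C\Big(m^{-2s}+\frac1n+\frac m{nN}\Big).
\]
Part (i) follows from $\hat\mu_k-\mu_k=\{\bar A_k-\pi_k\mu_k+(\pi_k-\hat\pi_k)\mu_k\}/\hat\pi_k$ and $\hat\pi_k\ge\pi_0/2$.
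This also gives the upper bound in (ii) for $N\ge q+1$. For $N\le q$, the zero estimator has risk at most $B^2$.

\textit{Lower bound.}
For small enough $\Delta_0$, the two models constructed for Theorem \ref{thm:ident}(i) belong to $\mac M$.
If $N\le q$, they give the same law of the data, and their sets of centers are a fixed positive distance apart.
So the minimax risk is at least $c$.

Now let $N$ be arbitrary and reveal the labels.
Take $\pi_k=1/K$, $\mu_k\equiv(k-1)B/K$ for $k\ge2$, and $\mu_1=f\in\mac H^s(B/(4K))$.
These centers satisfy \eqref{eq:class} if $\Delta_0\le3B/(4K)$.
Two such sets of centers have $d_H=\|f-f'\|$.
By passing to the nearest member of a finite family, it thus suffices to bound the risk of estimating $f$.
We use Assouad's lemma and the two-point bound \citep[Chapter 2]{tsybakov}.

First let $\Gamma_k=0$, $\sigma_k^2=B$ and $f(t)=c\,m^{-s}\sum_{a=0}^{m-1}\epsilon_a\psi(mt-a)$.
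Here $m$ is as in (i), $\epsilon_a=\pm1$, and $\psi$ is a smooth bump supported in $(0,1)$.
Changing one sign moves $f$ by a squared distance of order $c^2m^{-2s-1}$.
It changes the law of the data by a Kullback--Leibler divergence of at most $Cc^2nNm^{-2s-1}\le Cc^2$.
For small $c$, Assouad's lemma gives a lower bound of order $m^{-2s}$.

Next let $\Gamma_k\equiv B$ and $\sigma_k=0$, and compare $f\equiv0$ with $f\equiv c/\sqrt n$.
The divergence is at most $c^2/(2B)$, which gives a lower bound of order $1/n$. \qed

\subsection{Proof of Theorem \ref{thm:bands}}

We use three results of \citet[Proposition 2.1, Remark 4.1 and Lemma A.1]{cck}.
Let $\zeta_1,\dots,\zeta_{n_0}$ be i.i.d.\ centered vectors in $\R^p$, with $n_0\ge4$, $p\ge3$ and covariance $\Sigma$, and let $G\sim N(0,\Sigma)$.
Suppose that, for some $b,r>0$ and $B_n\ge1$, each coordinate has variance at least $b$, third absolute moment at most $B_n$ and fourth moment at most $B_n^2$, and that $\E\max_j|\zeta_{1j}/B_n|^r\le2$.
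\begin{itemize}
\item[(a)] On rectangles, the laws of $S=n_0^{-1/2}\sum_i\zeta_i$ and $G$ differ by at most
\[
C_{b,r}\big\{(B_n^2\log^7(pn_0)/n_0)^{1/6}+(B_n^2\log^3(pn_0)/n_0^{1-2/r})^{1/3}\big\}.
\]
\item[(b)] On rectangles, the conditional law of $S^e=n_0^{-1/2}\sum_ie_i(\zeta_i-\bar\zeta)$ differs from the law of $G$ by at most $C_b\kappa^{1/3}\log^{2/3}p$, where $\kappa$ is the largest entrywise error of the empirical covariance matrix.
\item[(c)] The variable $\max_j|G_j|$ falls in any interval of length $x$ with probability at most $C_bx\sqrt{\log p}$.
\end{itemize}

Condition on $\mac D_1\cup\mac D_2$ and work on $\mac E$.
All bounds below are uniform in this conditioning and in the model, with constants that may depend on $N$, $\sigma_0$ and $\beta$.
Put
\[
\bar\mu_k=\frac{\E_*[W_kV]}{\E_*W_k},\qquad \zeta_i(k,t)=\frac{W_{ik}\{V_i(t)-\bar\mu_k(t)\}}{\pi_k\sqrt m},
\]
and define $S(k,t)$ and $S^e(k,t)$ as in (a) and (b).
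The $\zeta_i$ are centered.
By \eqref{eq:bias} and $\beta>1/(2s+1)$, we have $\sqrt{n_0/m}\,\|\bar\mu_k-\mu_k\|_\infty=O(n^{-c})$.
By \eqref{eq:kernel} and the moment bounds of Theorem \ref{thm:weights}, for each fixed $r\ge2$,
\[
\E_*|\zeta(k,t)|^r=O(m^{r/2-1}),\qquad \E_*\sup_{k,t}|\zeta(k,t)|^r=O(m^{r/2}).
\]
The weight $W_k$ is independent of $(T_N,\varepsilon_N)$. Conditioning on everything except $\varepsilon_N$ therefore gives
\[
\E_*\zeta(k,t)^2\ge\frac{\sigma_0^2\,\E_*W_k^2\;\Pi(t,t)}{m(N-q)^2}\ge c,
\]
where we used $\E_*W_k^2\ge(\E_*W_k)^2\ge\pi_0^2/4$ for large $n$.

Divide each of the $m$ intervals into $n$ equal parts, and take their midpoints as a grid.
Let $|\cdot|_\circ$ denote the maximum absolute value over $k$ and the grid, so that $p=Kmn$.
For our piecewise polynomials, Markov's inequality for derivatives shows that the supremum over all $(k,t)$ lies between $|\cdot|_\circ$ and $(1+C/n)|\cdot|_\circ$.

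Result (a) applies with $B_n=C\sqrt m$, and its bound tends to zero if we choose $r$ with $\beta<1-2/r$.
By Rosenthal's inequality, the error of each entry of the empirical covariance has $r$th absolute moment $O((m/n)^{r/2})$.
A union bound over the $p^2$ entries, with $r$ large, gives $\kappa=O_P(n^{-c})$.
Let $F_n$ be the distribution function of $|G|_\circ$.
Then the distribution function of $|S|_\circ$, and in probability the conditional one of $|S^e|_\circ$, approach $F_n$ uniformly.
In particular, both variables are $O_P(\sqrt{\log n})$.

We have $\hat\pi_k=\pi_k+O_P(n^{-1/2})$, and with probability tending to one $\hat\pi_k$ is not clipped. In that case,
\begin{align*}
\sqrt{n_0/m}\,(\hat\mu_k-\bar\mu_k)&=\frac{\pi_k}{\hat\pi_k}S(k,\cdot),\\
\sqrt{n_0/m}\,\hat G_k&=\frac{\pi_k}{\hat\pi_k}\Big\{S^e(k,\cdot)+\frac{S(k,\cdot)}{n_0}\sum_ie_i\Big\}-\frac{\hat\mu_k-\bar\mu_k}{\hat\pi_k\sqrt{mn_0}}\sum_ie_iW_{ik}.
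\end{align*}
It follows that
\[
\sqrt{n_0/m}\,\max_k\|\hat\mu_k-\mu_k\|_\infty=|S|_\circ+O_P(n^{-c}),\qquad
\sqrt{n_0/m}\,\max_k\|\hat G_k\|_\infty=|S^e|_\circ+O_P(n^{-c}).
\]
By (c), these remainders do not affect the two approximations by $F_n$, and $F_n$ is continuous.
So for each small $\epsilon>0$, with probability tending to one, $\sqrt{n_0/m}\,\hat c_\delta$ lies between the quantiles of $F_n$ at the levels $1-\delta\pm\epsilon$.
This proves the statements on the coverage and the width.

For a fixed pair $(k,t)$, Lyapunov's theorem applies to $S(k,t)$, because $\E_*|\zeta(k,t)|^3/\sqrt{n_0}\to0$.
The expression for $\hat G_k$ and the convergence of the empirical variance give $(n_0/m)\,\widehat{\mathrm{se}}_k(t)^2=\E_*\zeta(k,t)^2+o_P(1)$.
This proves the last statement.
Since $\P(\mac E^c)\to0$, the conditioning can be removed. \qed

\subsection{Proof of Theorem \ref{thm:cov}}

(i) By \eqref{eq:weights}, on $\mac E$ the function $\E_*[W_kV^{(2)}]$ is uniformly within $C(m^{-s}+n^{-1})$ of $\pi_k(\Gamma_k+\mu_k\otimes\mu_k)$. Off $\mac E$ it is bounded.
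Expand $\E_*\|W_kV^{(2)}\|^2$ as an average over two pairs of indices.
The integral $\int|\Pi(x,t)\Pi(x',t)|dt$ is at most $Cm$, and it vanishes unless $x$ and $x'$ share an interval.
So a term in which the pairs have $i\in\{0,1,2\}$ indices in common is $O(m^i)$.
Such terms form a fraction $O(N^{-i})$ of all terms, and hence $\E_*\|W_kV^{(2)}\|^2\le C(1+m^2/N^2)$.
As in the proof of Theorem \ref{thm:minimax},
\[
\E\|\hat\Gamma_k-\Gamma_k\|^2\le C\Big(m^{-2s}+\frac1n+\frac{m^2}{nN^2}+r_{n,N}\Big).
\]
The claim follows, because $(nN)^{-2s/(2s+1)}$ is a weighted geometric mean of $n^{-1}$ and $(nN^2)^{-s/(s+1)}$.

(ii) Estimate $v_k$ by replacing $Y_{ij}$ with $Y_{ij}^2$ in $V_i$ and subtracting $\check\mu_k^2$ from the output of Step 4.
The proof of Theorem \ref{thm:minimax}(i) bounds its squared error by $Cr_{n,N}$.
At the times of a new subject, form the matrix with this estimate on the diagonal and $\hat\Gamma_k$ off it.
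Project it in Frobenius norm onto the convex set of symmetric matrices with eigenvalues in $[\sigma_0^2,NB]$, which does not increase its error.
Let $\hat g_k$ be the normal density with this covariance and the mean given by $\check\mu_k$, and let $g_k$ be the true density.
Assign the subject to a maximizer of $\hat\pi_k\hat g_k$.
Given the times, the excess error of this rule is at most $\sum_k\int|\hat\pi_k\hat g_k-\pi_kg_k|$.
On the compact convex set of parameters in question, the normal density is Lipschitz as a map into $L_1$.
Averaging over the times and using (i) and Theorem \ref{thm:minimax} proves the claim.

(iii) We have
\[
\Psi(\bm f)-\E\|X\|^2=\sum_k\pi_k\,\E\Big[\min_l\big(\|f_l\|^2-2\langle X,f_l\rangle\big)\,\Big|\,Z=k\Big].
\]
On the right, substitute $\hat\pi_k$, $\check\mu_k$ and the positive part of the operator $\hat\Gamma_k$.
Taking the positive part does not increase the error in (i).
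Let $\hat{\bm f}$ minimize the result; a minimizer exists because the fitted laws are finite-dimensional.
Each expectation above is that of a Lipschitz function of the normal vector $(\langle X,f_l\rangle)_{l\le K}$.
Couple the true and the fitted vectors through the square roots of their covariance matrices, and use $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_{\rm op}\le\|\Sigma-\Sigma'\|_{\rm op}^{1/2}$.
Uniformly in $\bm f$, the substitution then changes the right-hand side by at most
\[
C\sum_k\big(|\hat\pi_k-\pi_k|+\|\check\mu_k-\mu_k\|+\|\hat\Gamma_k-\Gamma_k\|^{1/2}\big).
\]
The excess loss of $\hat{\bm f}$ is at most twice this quantity, and taking expectations completes the proof. \qed

\clearpage
\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{section}{0}

\begin{center}
{\Large Supplementary Information}
\end{center}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:halving}}

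Start with all atoms of $\nu$.
While at least two remain, choose a point at which they do not all agree.
Choose a value taken there by at least one and at most half of them, and keep only the atoms that take this value.
After at most $p$ steps, exactly one atom remains.
If fewer than $p$ steps were used, add further constraints that this atom satisfies.
The set so defined contains exactly one atom, and hence has nonzero measure. \qed

\subsection{Proof of Lemma \ref{lem:moment}}

The differences $M_r(\vartheta)-M_r(\vartheta')$, $r\ge1$, are polynomials in $(\vartheta,\vartheta')$.
By Hilbert's basis theorem, the ideal that they generate is generated by those with $r\le R_0$, for some $R_0$.
So two mixtures whose first $R_0$ moments agree have the same moment generating function.
Their weights are positive, and so they have the same set of components.

The \L ojasiewicz inequality \citep[Corollary 2.6.7]{bochnak} states the following.
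If $f$ and $g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|^j\le C|f|$ for some integer $j\ge1$ and some $C$.
Apply it on $\Theta\times\Theta$, with $f$ the largest absolute difference among the first $R_0$ moments and $g$ the Hausdorff distance. \qed

\subsection{Proof of Lemma \ref{lem:interp}}

If $\mac S$ or its complement is empty, a constant polynomial suffices. So assume that neither is empty.
Let $\Lambda_l(z)=\exp(u_lz+v_lz^2/2)$ and $\partial=d/dz$.
For $\omega(y)=\sum_rc_ry^r$, Leibniz's rule gives
\begin{equation}
\sum_rc_r\,\partial^r(z^i\Lambda_l)\big|_{z=0}=\E_{\theta_l}\omega^{(i)}.
\tag{S.1}\label{eq:leibniz}
\end{equation}

Let $\chi$ be a function from a subset of $\{1,\dots,K\}$ to $\{0,1\}$.
A \textit{$D$-filter} for $\chi$ is a pair $(\mac L,g)$, where $\mac L=\sum_rc_r(z)\partial^r$ has polynomial coefficients and $g$ is a polynomial with $g(0)=1$, such that
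\[
\mac L(P\Lambda_l)=\chi(l)\,gP\Lambda_l
\]
for all $l$ in the domain of $\chi$ and all polynomials $P$ of degree at most $D$.
We call it \textit{bounded} if the order of $\mac L$, and the degrees and coefficients of $g$ and the $c_r$, are bounded in terms of $(D,K,B,\rho)$.
It suffices to find a bounded $D$-filter for the indicator of $\mac S$ on all of $\{1,\dots,K\}$.
Indeed, taking $P=z^i$ and $z=0$ in its definition, \eqref{eq:leibniz} shows that $\omega(y)=\sum_rc_r(0)y^r$ has the required properties.

\textit{Two components.}
Let $|u_l-u_{l'}|\ge\rho$.
The $2D+2$ entire functions $z^i\Lambda_l$ and $z^i\Lambda_{l'}$, $0\le i\le D$, are linearly independent, since $\Lambda_l/\Lambda_{l'}$ is not a rational function.
Let $A(z)$ be the matrix with the rows
\[
\big(\Lambda^{-1}\partial^r(z^i\Lambda)\big)_{0\le r\le R},\qquad 0\le i\le D,
\]
first for $\Lambda=\Lambda_l$ and then for $\Lambda=\Lambda_{l'}$.
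Its entries are polynomials in $z$ and in the parameters.
By linear independence, $A(0)$ has full row rank when $R$ is large enough.
This property is open in the parameters and persists when $R$ increases, and the set of admissible pairs $(\theta_l,\theta_{l'})$ is compact.
Hence a single $R$ works for all pairs, and $\delta_0=\det(A(0)A(0)^\top)$ is bounded away from zero.
With $\bm x=(1,z,\dots,z^D,0,\dots,0)^\top$, set
\[
g=\frac{\det(AA^\top)}{\delta_0},\qquad (c_0,\dots,c_R)^\top=\frac{A^\top\mathrm{adj}(AA^\top)\,\bm x}{\delta_0}.
\]
Then $A(c_0,\dots,c_R)^\top=g\bm x$.
For every $D$, we have thus obtained a bounded $D$-filter with value $1$ at $l$ and $0$ at $l'$.

\textit{Complements and compositions.}
If $(\mac L,g)$ is a $D$-filter for $\chi$, then its complement $(g-\mac L,g)$ is a $D$-filter for $1-\chi$.
Moreover, for \textit{every} $l$, including those outside the domain of $\chi$, a bounded filter maps $P\Lambda_l$ with $\deg P\le D$ to $\tilde P\Lambda_l$, where $\tilde P$ is a polynomial of degree at most some bounded $D'\ge D+\deg g$.
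Let $(\mac L',g')$ be a bounded $D'$-filter for $\chi'$.
Then $(\mac L'\mac L,g'g)$ is a bounded $D$-filter, with value $1$ where both $\chi$ and $\chi'$ equal $1$, and value $0$ where at least one of them equals $0$.

Fix $l\in\mac S$, and compose in this way the filters for the pairs $(l,l')$ with $l'\notin\mac S$.
For every $D$, this gives a bounded $D$-filter with value $1$ at $l$ and $0$ outside $\mac S$.
Its complement has value $0$ at $l$ and $1$ outside $\mac S$.
Composing these complements over $l\in\mac S$ gives a bounded $D$-filter with value $0$ on $\mac S$ and $1$ outside $\mac S$.
The complement of the latter is the required filter. \qed

\end{document}
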